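\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\res}{\mathrm{res}}

\title{Continuous-Time Constraints in Conic Geometric Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the linear dynamical systems for which a conic geometric program (CGP) can express, exactly, that an output obeys a bound throughout an interval of time. On a bounded interval there are two expected cases: the space of outputs has at most three modes, all real, or a change of variables turns the outputs into polynomials. We show that there is precisely one further family. It consists of quadruples of real modes at which the derivative of the characteristic polynomial takes commensurable values, such as $\{-\sqrt2,-1,\sqrt2,2\}$. For these modes, exponential cones suffice. In every remaining case no finite combination of exponential, power, semidefinite, or other semialgebraic cones gives a representation. For real modes we also classify the half-line and the whole line. As applications we characterize the trajectories with CGP-representable convex hulls, and the exponents for which nonnegativity of a univariate signomial is a CGP constraint.
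\end{abstract}

\section{Introduction} \label{sec:intro}

Conic geometric programs (CGPs) were introduced by Chandrasekaran and Shah \cite{CS13,CS17} as a common extension of geometric programs and semidefinite programs (SDPs). Since they can express transcendental constraints, they are well suited to linear dynamical systems, whose outputs are sums of exponentials. One application in \cite{CS13} computes the time at which such a system reaches a polyhedral target. That computation tests the state at a single instant, and it assumes that all modes enter the output with nonnegative coefficients. In this paper we ask when a CGP can impose a constraint at \emph{every} instant of an interval, with coefficients of either sign.

\paragraph{Motivation} The question appears in three forms.
\begin{enumerate}
\item {\bf Staying in a target set} Describe the initial states from which a linear system never leaves a given half-space.
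\item {\bf Convex hulls of trajectories} Describe the convex hull of the states that a linear system visits.
\item {\bf Nonnegative signomials} For fixed real exponents $a_i$, describe the coefficients for which $\sum_i c_ie^{a_it}$ is nonnegative on an interval.
\end{enumerate}
Section~\ref{sec:applications} treats each of these together with the earlier work on it.

\paragraph{Cones of nonnegative outputs} Let $\chi$ be a monic real polynomial of degree $m$, and let $V$ be the $m$-dimensional space of real solutions of $\chi(\partial)p=0$, where $\partial=d/dt$. We call the roots of $\chi$ the \emph{modes} of $V$. All three problems concern the closed pointed convex cone
\[
P(V,I)=\{p\in V ~|~ p(t)\ge0 \text{ for all } t\in I\}.
\]
Two sources of representations are known. If a change of variables turns $V$ into a space of polynomials, in which case we call $V$ \emph{algebraic}, then sums of squares give an SDP \cite{Nes00}. If there are at most three real modes, or four when $I=\R$, then the arithmetic-geometric mean inequality gives a description by relative entropy constraints \cite{CS16,MCW21,MNT23}.

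We show that these sources account for everything except one family. Its members have four real modes $a_1,\dots,a_4$ with all ratios $\chi'(a_i)/\chi'(a_j)$ rational, and we call them \emph{exceptional}. Figure~\ref{fig:summary} gives the classification.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Space $V$} & {\bf Bounded interval} & {\bf Half-line} & {\bf Line}\\
\hline\hline
algebraic & yes & yes & yes\\ \hline
real modes, $m=3$ & yes & yes & yes\\ \hline
real modes, $m=4$, exceptional & {\bf yes} & {\bf yes} & yes\\ \hline
real modes, $m=4$, not exceptional & {\bf no} & {\bf no} & yes\\ \hline
real modes, $m\ge5$ & {\bf no} & {\bf no} & {\bf no}\\ \hline
a nonreal mode, $m\ge3$ & {\bf no} & not treated & not treated\\ \hline
\end{tabular}
\caption{Whether $P(V,I)$ is CGP-representable. Below the first row $V$ is not algebraic, and in the last row $V$ contains a function that is positive on $I$. To our knowledge the entries in bold are new.}
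\label{fig:summary}
\end{figure}

\paragraph{Methods} Both directions use the correspondence between lifts and factorizations due to Gouveia, Parrilo, and Thomas \cite{GPT13}. For the negative results we apply to a factorization a derivation that respects all polynomial identities but not the rule for differentiating exponentials. Such derivations exist by work of Ax \cite{Ax71}. Related arguments appear in the model theory of exponentiation \cite{Bia97,Kir10}, and the use of $\Q$-linear functionals recalls Dehn's solution of Hilbert's third problem. For the positive results we construct factorizations locally and patch them, following Scheiderer's approach to plane semialgebraic sets \cite{Sch21}.

\paragraph{Paper outline} Section~\ref{sec:defn} states the classification. Section~\ref{sec:limits} proves that its conditions are necessary, and Section~\ref{sec:construct} that they are sufficient. Section~\ref{sec:applications} returns to the motivating problems, and Section~\ref{sec:discussion} lists questions that remain.

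\paragraph{Notational convention} The interval $I$ is always closed with nonempty interior. Zeros and modes are counted with multiplicity. Primes denote derivatives, $K^\star$ is the dual of a cone $K$, and $\phi(u)=e^u-1-u$.

\section{Definitions, Duality, and the Classification} \label{sec:defn}

\subsection{What is a CGP Representation?}

The exponential/affine constraints of a primal CGP, and bounds on the relative entropies that appear in its dual, are both sections of the \emph{exponential cone}
\[
\cE=\mathrm{cl}\{x\in\R^3 ~|~ x_2>0,~ x_2e^{x_1/x_2}\le x_3\}.
\]

\begin{definition}
A convex set is \emph{CGP-representable} if it equals $\pi(L\cap K)$, where $\pi$ is an affine map, $L$ is an affine subspace, and $K=\cE^k\times\cK$ for some $k\ge0$ and some closed convex semialgebraic cone $\cK$. If $\cK$ can be chosen polyhedral, we say that \emph{exponential cones suffice}.
\end{definition}

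All data may be arbitrary real numbers. The definition covers semidefinite constraints of any size, as well as power cones with real exponents \cite{Fri24}. Representability is preserved by finite sums and intersections, and by affine images and preimages.

The points of $\cE$ with $x_2\ne0$ and the points of $\cE^\star$ with $y_1\ne0$ are
\begin{equation}
x=v\,(u,\,1,\,e^u+\alpha),\qquad y=w\,(-1,\,\tilde u-1+\beta,\,e^{-\tilde u}), \qquad v,w>0,~~\alpha,\beta\ge0, \label{eq:param}
\end{equation}
and their inner product is
\begin{equation}
\langle x,y\rangle=vw\,\big(\phi(u-\tilde u)+\beta+\alpha e^{-\tilde u}\big). \label{eq:pairing}
\end{equation}
The remaining points of each cone form a polyhedral face. The two cones are linearly isomorphic.

\subsection{Duality}

We need the following standard fact; compare \cite{GPT13}.

\begin{lemma} \label{lem:dual}
A nonempty CGP-representable set $C$ has a representation $\pi(L\cap K)$ with the following property. An affine function $f$ is nonnegative on $C$ if and only if $f\circ\pi=\langle\cdot,Y\rangle+r$ on $L$ for some $Y\in K^\star$ and $r\ge0$. In particular, the cone of such functions $f$ is CGP-representable.
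\end{lemma}

\begin{proof}
Replace $K$ by its smallest face containing $L\cap K$. This face has the same form as $K$, because proper faces of $\cE$ are polyhedral and faces of $\cK$ are semialgebraic. Now $L$ meets the relative interior of $K$, so conic duality holds with dual attainment. The last claim follows because $\cE^\star\cong\cE$ and $\cK^\star$ is semialgebraic.
\end{proof}

Applying the lemma twice shows that the closure of a representable set is representable. Our negative results therefore cannot be avoided by discarding boundary points.

\subsection{The Classification}

\begin{definition}
The space $V$ is \emph{algebraic} if, for some $\sigma\in\R$ and $\tau>0$, one of the following holds: $\sigma$ is the only mode; the modes are simple and lie in $\sigma+\tau\Z$; or the modes are simple and lie in $\sigma+i\tau\Z$. The space $V$ is \emph{exceptional} if it is not algebraic, $m=4$, the modes $a_1,\dots,a_4$ are real and simple, and $\chi'(a_i)/\chi'(a_j)\in\Q$ for all $i,j$.
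\end{definition}

For $m\le2$ the cone $P(V,I)$ is polyhedral. Our main result concerns larger $m$.

\begin{theorem} \label{thm:main}
Let $m\ge3$.
\begin{enumerate}
\item[(a)] Suppose that $I$ is bounded and that some element of $V$ is positive on $I$. Then $P(V,I)$ is CGP-representable if and only if $V$ is algebraic, or $m=3$ and the modes are real, or $V$ is exceptional.
\item[(b)] If $I$ is a half-line and the modes are real, the same equivalence holds.
\item[(c)] If the modes are real, then $P(V,\R)$ is CGP-representable if and only if $V$ is algebraic or $m\le4$.
\end{enumerate}
For exceptional $V$, exponential cones suffice on every interval.
\end{theorem}

\noindent{\bf Note}: The positivity assumption in (a) holds whenever there is a real mode, and in particular whenever $V$ contains the constants.

\medskip
If $V$ is algebraic, then $e^{-\sigma t}V$ consists of polynomials in $t$, of Laurent polynomials in $e^{\tau t}$, or of trigonometric polynomials in $\tau t$. Hence $P(V,I)$ is SDP-representable \cite{Nes00,Sch18}, and only non-algebraic spaces need to be considered.

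We use two classical facts repeatedly. First, if the modes are real, then a nonzero $p\in V$ has at most $m-1$ real zeros, by Rolle's theorem. Second, for four simple modes, Lagrange interpolation gives
\begin{equation}
\sum_{i=1}^4 n_ia_i^k=0 \text{ for } k=0,1,2 \quad\Longleftrightarrow\quad (n_i)_i \text{ is a multiple of } \big(1/\chi'(a_i)\big)_i. \label{eq:lagrange}
\end{equation}
This lets us list the exceptional spaces.

\begin{proposition} \label{prop:list}
The space $V$ is exceptional if and only if its modes are the image, under an invertible affine map of $\R$, of
\[
\big\{-\sqrt\kappa,~1/\sqrt\kappa,~-\sqrt\lambda,~1/\sqrt\lambda\big\},
\]
where $\kappa,\lambda$ are positive rationals and $\sqrt{\kappa\lambda}\notin\Q$.
\end{proposition}

\begin{proof}
Let $a_1<\dots<a_4$ be exceptional. The signs of $\chi'(a_i)$ alternate. By \eqref{eq:lagrange}, the probability distributions on $\{a_1,a_3\}$ and $\{a_2,a_4\}$ with weights proportional to $1/|\chi'(a_i)|$ have equal means and equal variances. Their weights are rational. Normalizing to mean zero and variance one gives the displayed set with $\kappa,\lambda\in\Q$. Conversely, for such a set the difference of the two distributions is a rational vector satisfying \eqref{eq:lagrange}. Finally, multiplying the set by $\sqrt\kappa$ gives $\{-\kappa,1,-\sqrt{\kappa\lambda},\sqrt{\kappa\lambda}/\lambda\}$, whose differences are commensurable exactly when $\sqrt{\kappa\lambda}\in\Q$.
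\end{proof}

\section{The Limits of CGP Representations} \label{sec:limits}

For a $\Q$-linear map $\ell:\C\to\Q$, let $q_\ell$ be the polynomial of degree less than $m$ such that
\[
q_\ell(z)\equiv\ell(a) \pmod{(z-a)^{m_a}}\qquad\text{for each mode $a$ of multiplicity $m_a$.}
\]
The operator $q_\ell(\partial)$ multiplies $t^ke^{at}$ by $\ell(a)$ for $k<m_a$. In this section we show that a CGP representation bounds the degree of $q_\ell$.

\subsection{Derivations of Germs}

Let $H$ be the set of germs at $0^+$ of real functions definable in $\R_{\mathrm{an},\exp}$, the real field with the exponential function and all restricted analytic functions. This structure is o-minimal \cite{DMM94}, which has the following consequences \cite{Dri98}. The set $H$ is a field. It contains all germs analytic at $0$, and it is closed under differentiation and exponentiation. Every germ in $H$ has a constant sign and a limit in $[-\infty,\infty]$. Every definable family of nonempty sets has a definable selection.

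Let $W=\{u+i\tau t ~|~ u\in H,~\tau\in\R\}$. For $v\in W$, both $v$ and $e^v$ lie in the field $H[i]$. The next lemma is a form of the main step in \cite{Ax71}.

\begin{lemma} \label{lem:ax}
For every $\Q$-linear map $\tilde\ell:W\to\Q$ that vanishes on constants, there is a $\C$-linear derivation $D$ of $H[i]$ such that
\[
Dt=0,\qquad D(e^v)=e^v\big(Dv+\tilde\ell(v)\big)\quad\text{for all } v\in W.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the space of K\"ahler differentials of $H[i]$ over $\C$. Its $H[i]$-linear functionals are the derivations. We use the following result \cite[Proposition~4]{Ros76}: if $\gamma_1,\dots,\gamma_n\in\C$ are $\Q$-linearly independent and $\sum_k\gamma_k\,\dd z_k/z_k=\dd f$ in $\Omega$, then every $z_k$ is algebraic over $\C$, hence constant.

The map $\omega(v)=e^{-v}\dd(e^v)-\dd v$ is $\Q$-linear and vanishes on constants. We claim that if $v_1,\dots,v_r\in W$ are $\Q$-linearly independent modulo constants, then the $\omega(v_j)$ are linearly independent over $H[i]$. Otherwise, take a shortest relation $\sum_jc_j\omega(v_j)=0$ with some $c_j=1$. The Lie derivative $f\,\dd g\mapsto f'\,\dd g+f\,\dd(g')$ annihilates each $\omega(v)$. So $\sum_jc_j'\omega(v_j)=0$, and minimality gives $c_j\in\C$. Write $c_j=\sum_kn_{jk}\gamma_k$ with integers $n_{jk}$ and $\Q$-linearly independent $\gamma_k$. The quoted result, applied to $z_k=\exp(\sum_jn_{jk}v_j)$, shows that each $\sum_jn_{jk}v_j$ is constant. This is a contradiction.

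By the claim, some linear functional on $\Omega$ sends $\omega(v)$ to $\tilde\ell(v)$ for every $v\in W$. The corresponding derivation $D_0$ satisfies the second identity. So does $D=D_0-(D_0t)\,\partial$, and $Dt=0$.
\end{proof}

\subsection{A Curvature Inequality}

The derivation $D$ ignores the semialgebraic part of a representation. Each exponential cone that it detects must also contribute curvature, and this gives our obstruction.

\begin{proposition} \label{prop:curv}
Let $C\subseteq P(V,[0,\epsilon])$ be CGP-representable. Let $s\mapsto p_s\in V$ be analytic near $0$, with $p_s\in C$ and $p_s(s)=0$ for small $s>0$. Then for every $\Q$-linear $\ell:\C\to\Q$ there is a constant $M$ such that
\[
\big|(q_\ell(\partial)p_s)(s)\big|\le M\,p_s''(s)\qquad\text{for small } s>0.
\]
If $\ell$ vanishes on $\R$, one can take $M=0$.
\end{proposition}

\begin{proof}
For $u\in H$ with $u'(0^+)$ finite, put $\tilde\ell(u)=\ell(u'(0^+))$. Extend this map $\Q$-linearly to $H$, choosing the zero extension if $\ell$ vanishes on $\R$. Then put $\tilde\ell(u+i\tau t)=\tilde\ell(u)+\ell(i\tau)$. Let $D$ be given by Lemma~\ref{lem:ax}. Since $\tilde\ell(at)=\ell(a)$, the derivation $D$ agrees with $q_\ell(\partial)$ on $V$.

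For a function $k(t,s)=\sum_if_i(t)g_i(s)$ with $f_i,g_i\in H$, define
\[
\res(k)=\sum_ig_i\,Df_i\in H[i].
\]
This is well defined, because the germ of $k$ determines the tensor $\sum_if_i\otimes g_i\in H\otimes_\R H$. For $k(t,s)=p_s(t)$ it is the germ $s\mapsto(q_\ell(\partial)p_s)(s)$.

Take a representation of $C$ as in Lemma~\ref{lem:dual}. Select definably a lift $X(s)\in L\cap K$ of $p_s$, and a pair $Y(t)\in K^\star$, $r(t)\ge0$ for the functional $p\mapsto p(t)$. Then
\[
p_s(t)=\langle X(s),Y(t)\rangle+r(t)\qquad\text{for small } s,t>0.
\]
Each factor of $K$ contributes a nonnegative term $k(t,s)=\langle x(s),y(t)\rangle$. Since $p_s(s)=0$, all these terms vanish at $t=s$, and $r=0$. We compute $\res(k)=\sum_ix_i\,Dy_i$ for each of them.

\emph{Semialgebraic terms.} Suppose that $y(t)$ minimizes $\langle x(t),\cdot\rangle$ over a fixed semialgebraic set $S\subseteq\R^n$. We show that $\res(k)=0$. Let $h_1,\dots,h_l$ generate the ideal of real polynomials vanishing at $y\in H^n$, and let $d$ be the transcendence degree of $\R(y)$ over $\R$. The gradients $\nabla h_j(y)$ have rank $n-d$ over $H$, so their values have this rank for small $t$. Partition $S\cap\{h_1=\dots=h_l=0\}$ into finitely many smooth semialgebraic manifolds. For small $t$ the point $y(t)$ stays in one of them, say $N$. Every polynomial vanishing on $N$ vanishes at $y$, so $\dim N\ge d$. The gradients therefore span the normal space of $N$ at $y(t)$, which contains $x(t)$. By Cramer's rule, $x=\sum_jf_j\nabla h_j(y)$ with $f_j\in H$. Hence $\res(k)=\sum_jf_j\,D(h_j(y))=0$.

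This covers the factor $\cK$, with $S=\cK^\star$. It also covers a factor $\cE$ in which $y_1$ or $x_2$ is the zero germ. There we take for $S$ the face $\{y_1=0\}$ of $\cE^\star$, or the dual cone of the face $\{x_2=0\}$ of $\cE$.

\emph{Exponential terms.} In the remaining terms $x$ and $y$ have the form \eqref{eq:param}. Vanishing at $t=s$ forces $\alpha=\beta=0$ and $\tilde u=u$, so
\[
k(t,s)=w(t)\,v(s)\,\phi\big(u(s)-u(t)\big)
\]
with $u,v,w\in H$ and $v,w>0$. Then
\[
\res(k)=v\,\big[e^uD(we^{-u})+D\big(w(u-1)\big)-u\,Dw\big]=-\tilde\ell(u)\,vw.
\]
Dividing $k(t,s)\le p_s(t)$ by $(t-s)^2$ and letting $t\to s$ gives $v(s)w(s)u'(s)^2\le p_s''(s)$. If $\tilde\ell(u)\ne0$, then $u'(0^+)\ne0$, so $|u'|$ is bounded below near $0$. Thus $|\res(k)|$ is at most a constant multiple of $p_s''(s)$. Summing over the terms proves the inequality. If $\ell$ vanishes on $\R$, then every $\tilde\ell(u)$ is zero.
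\end{proof}

\subsection{Real Modes}

We apply Proposition~\ref{prop:curv} to outputs whose zeros all merge at one point.

\begin{lemma} \label{lem:quadratic}
Let the modes be real and $m\ge4$. Suppose that $I$ has left endpoint $0$, or that $I=\R$ and $m$ is odd. If $P(V,I)$ is CGP-representable, then $\deg q_\ell\le2$ for every $\ell$.
\end{lemma}

\begin{proof}
For small $s$, let $p_s\in V$ have $m-3$ zeros at $0$ and two more at $s$, with $p_s^{(m-1)}(0)=(m-1)!$. Written with divided differences, these are $m$ linear conditions that depend analytically on $s$ and are independent at $s=0$. Hence $p_s$ is analytic in $s$, and
\[
p_s(t)=t^{m-3}(t-s)^2h(t,s)
\]
with $h$ analytic and $h(0,0)=1$. Since $p_s$ has no further real zeros, $p_s\in P(V,I)$. We have $p_s(s)=p_s'(s)=0$ and
\[
p_s^{(j)}(s)=j!\binom{m-3}{j-2}s^{m-1-j}+O(s^{m-j}),\qquad 2\le j\le m-1.
\]
If $q_\ell$ had degree $j\ge3$, then $(q_\ell(\partial)p_s)(s)$ would vanish to order exactly $m-1-j$. But $p_s''(s)$ vanishes to the higher order $m-3$, contradicting Proposition~\ref{prop:curv}.
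\end{proof}

\begin{lemma} \label{lem:arith}
Let the modes be real and $m\ge4$. If $\deg q_\ell\le2$ for every $\ell$, then $V$ is algebraic or exceptional.
\end{lemma}

\begin{proof}
We may assume that there are $r\ge2$ distinct modes. Let $\beta_j$ be a $\Q$-basis of their span, and extend its coordinate functionals to maps $\ell_j:\C\to\Q$. The polynomial $q=\sum_j\beta_jq_{\ell_j}$ has degree at most two, and $q\equiv a\pmod{(z-a)^{m_a}}$ for each mode $a$. It is nonconstant and $q'$ has at least $m-r$ zeros, so $r\ge m-1\ge3$. Thus $q(z)-z$ has three zeros, and $q(z)=z$. Now $q'$ has no zeros, so the modes are simple.

Let $U\subseteq\R^m$ be the real span of $\mathbf 1$ and all the vectors $(\ell(a_i))_i$. It has a rational basis, and
\[
\mathrm{span}\{\mathbf 1,(a_i)_i\}\subseteq U\subseteq\mathrm{span}\{\mathbf 1,(a_i)_i,(a_i^2)_i\}.
\]
Put $\theta_k=(a_k-a_1)/(a_2-a_1)$, so that $V$ is algebraic if all $\theta_k$ are rational. If $\dim U=2$, then $(\theta_k)_k$ is the unique vector of $U$ beginning with $0,1$, and so it is rational. If $\dim U=3$ and $m=4$, then the line $U^\perp$ is spanned by a rational vector. By \eqref{eq:lagrange}, the ratios $\chi'(a_i)/\chi'(a_j)$ are rational.

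Suppose finally that $\dim U=3$ and $m\ge5$. For $i\ne j$, the vectors of $U$ that vanish in positions $i$ and $j$ form a line. So $\big((a_k-a_i)(a_k-a_j)\big)_k$ is a multiple of a rational vector. Fix $k\ne l$, and put $x_i=(a_k-a_i)/(a_l-a_i)$ for $i\ne k,l$. Then $x_ix_j\in\Q\setminus\{0\}$ for $i\ne j$. There are at least three such indices, so $x_i^2=(x_ix_j)(x_ix_h)/(x_jx_h)$ is rational. For $k\ge3$, the choices $(i,l)=(1,2)$ and $(i,l)=(2,1)$ show that $\theta_k^2$ and $(1-\theta_k)^2$ are rational. Hence $\theta_k\in\Q$.
\end{proof}

After a translation or reflection of time, these two lemmas give necessity in Theorem~\ref{thm:main}(a) and (b) for real modes. For (c), let $V$ be non-algebraic with $m\ge5$. Choose five modes that include either a repeated mode and a different one, or three modes whose differences have irrational ratio. They define a non-algebraic subspace $V_0$. By the lemmas, the section $P(V_0,\R)=P(V,\R)\cap V_0$ is not representable, so neither is $P(V,\R)$.

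\subsection{Oscillating Modes}

The next result completes the proof of necessity.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}(a), if $V$ has a nonreal mode and $P(V,I)$ is CGP-representable, then $V$ is algebraic.
\end{proposition}

\begin{proof}
Let $p_+\in V$ be positive on $I$, let the entries of $\gamma(t)\in\R^m$ form a basis of $V$, and put $x(t)=\gamma(t)/p_+(t)$ for $t\in I$. The vectors $\gamma,\gamma',\gamma''$ are independent at every $t$. So $x'$ never vanishes, and the curve $x$ does not lie in a line.

If $x(t_1)=x(t_2)$ with $t_1\ne t_2$, there is $c>0$ with $p(t_2)=c\,p(t_1)$ for all $p\in V$. Since $V$ is invariant under translation, translation by $t_2-t_1$ acts on $V$ as multiplication by $c$. The modes are then simple and satisfy $e^{a(t_2-t_1)}=c$, so $V$ is algebraic. We may therefore assume that $x$ is injective.

Choose a closed ball, with center $o$, that contains both endpoints of the curve but not the whole curve. A point of the curve farthest from $o$ has its parameter in the interior of $I$. Translate time so that this parameter is $0$. Then
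\[
\langle x(0)-o,\;x(0)-x(t)\rangle\ge\tfrac12\|x(t)-x(0)\|^2\qquad\text{for } t\in I.
\]
Multiplying the left side by $p_+(t)$ gives $p\in V$ such that $p(0)=p'(0)=0$ and $p(t)/t^2$ is positive on $I$. The functions with these properties form a nonempty open subset of $\{p\in V ~|~ p(0)=p'(0)=0\}$. For each of them, $p_s(t)=p(t-s)$ lies in $P(V,I)$ for small $s$.

Let $\sigma\pm i\tau$ be nonreal modes, and choose $\ell$ vanishing on $\R$ with $\ell(i\tau)=1$. Proposition~\ref{prop:curv} gives $(q_\ell(\partial)p)(0)=0$ on this open set. The numbers $p(0),\dots,p^{(m-1)}(0)$ are coordinates on $V$, so $\deg q_\ell\le1$. Its values at $\sigma\pm i\tau$ show that $q_\ell(z)=(z-\sigma)/(i\tau)$. As $q_\ell'\ne0$, the modes are simple. As $q_\ell(a)=\ell(a)\in\Q$ for each mode $a$, they lie in $\sigma+i\tau\Q$.
\end{proof}

\section{Constructing CGP Representations} \label{sec:construct}

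Throughout this section the modes are real, and at least two of them are distinct.

\subsection{Certificates and Extreme Rays}

We call a function of $(t,s)$ on a product set a \emph{kernel}. Let $\cC$ be the cone of finite sums of kernels of the forms
\[
w(t)v(s)\qquad\text{and}\qquad w(t)v(s)\,\phi\big(u(t)-\tilde u(s)\big),
\]
where $w,v\ge0$ and $u,\tilde u$ are arbitrary real functions. We write $k\preceq\tilde k$ if $\tilde k-k\in\cC$. Multiplication by $w(t)v(s)$ with $w,v\ge0$ preserves $\cC$.

\begin{lemma} \label{lem:lift}
Let $p_s\in V$ for $s\in S$, and suppose that the kernel $p_s(t)$ lies in $\cC$ on $I\times S$. Then there is a convex cone $Q$ with $\{p_s\}_{s\in S}\subseteq Q\subseteq P(V,I)$ for which exponential cones suffice.
\end{lemma}

\begin{proof}
By \eqref{eq:pairing} we can write $p_s(t)=\langle X(s),Y(t)\rangle$ with $X(s)\in K=\cE^k\times\R^l_+$ and $Y(t)\in K^\star$. Let $Q$ consist of those $p\in V$ for which some $X\in K$ satisfies $p(t)=\langle X,Y(t)\rangle$ for all $t\in I$. These equations define a linear subspace of the finite-dimensional space of pairs $(p,X)$.
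\end{proof}

A useful supply of kernels comes from piecewise linear functions. For a continuous, compactly supported, piecewise linear $\rho$, put
\[
k_\rho(u)=u^2\int\rho(a)e^{au}\,da.
\]
If $\rho$ is the hat function of height one with knots $a<b<c$, integration by parts gives
\begin{equation}
k_\rho(u)=e^{bu}\left[\frac{\phi((a-b)u)}{b-a}+\frac{\phi((c-b)u)}{c-b}\right]. \label{eq:hat}
\end{equation}
This is a combination of $e^{au},e^{bu},e^{cu}$ with a double zero at $0$. Every $\rho\ge0$ is a nonnegative combination of hat functions, so
\begin{equation}
\rho\ge0\quad\Longrightarrow\quad k_\rho\big(\beta(t-s)\big)\in\cC\quad\text{for all }\beta\in\R. \label{eq:spline}
\end{equation}

Let $V_+$ and $V_-$ be the hyperplanes of $V$ obtained by removing one copy of the largest and of the smallest mode, respectively. The following description of extreme rays is classical \cite{KS66}; see also \cite{AS23}.

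\begin{lemma} \label{lem:extreme}
If $p$ spans an extreme ray of $P(V,I)$, then $p$ has $m-1$ zeros in $I$, or $\sup I=\infty$ and $p\in V_+$, or $\inf I=-\infty$ and $p\in V_-$.
\end{lemma}

\begin{proof}
Otherwise some $\tilde p\in V\setminus\R p$ vanishes at all zeros of $p$ in $I$, with at least the same multiplicities. At each infinite end of $I$, the function $p$ has the largest growth that occurs in $V$. So $\tilde p/p$ is bounded on $I$, and $p\pm\epsilon\tilde p\in P(V,I)$ for small $\epsilon$.
\end{proof}

We can now dispose of the expected cases, which for simple modes are known \cite{MCW21,MNT23}.

\begin{lemma} \label{lem:small}
Exponential cones suffice for $P(V,I)$ if $m=3$, and for $P(V,\R)$ if $m=4$ and the modes are simple. For any real modes with $m=4$, the cone $P(V,\R)$ is CGP-representable.
\end{lemma}

\begin{proof}
Let $m=3$. The cones $P(V_\pm,I)$ are polyhedral, and at most one ray vanishes at two endpoints of $I$. Every other extreme ray has a double zero $s$. It is spanned by $g(t-s)$, where $g$ is given by \eqref{eq:hat} for simple modes, and $g(u)=e^{au}\phi((b-a)u)$ for modes $a,a,b$. So Lemma~\ref{lem:lift} applies.

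For $m=4$ and $I=\R$, zeros have even multiplicity and cannot number three. Hence $P(V,\R)=P(V_+,\R)+P(V_-,\R)$. Each summand is covered by the first part or has a single mode and is algebraic.
\end{proof}

\subsection{Local Certificates}

We begin with an observation of Scheiderer \cite[Proposition~3.5]{Sch21}.

\begin{lemma} \label{lem:positive}
Let $k=\sum_if_i(t)g_i(s)$ be a finite sum whose factors are continuous at $(t_0,s_0)$, with $k(t_0,s_0)>0$. Near that point, $k$ is a finite sum of products $w(t)v(s)$ with $w,v\ge0$.
\end{lemma}

\begin{proof}
Write $k=k(t_0,s_0)+\sum_jF_j(t)G_j(s)$, where one factor of each product vanishes at the point. On a small neighborhood, $|F_j|\le\alpha_j$ and $|G_j|\le\beta_j$ with $\sum_j\alpha_j\beta_j<k(t_0,s_0)$. Now use $2(\alpha\beta+FG)=(\alpha+F)(\beta+G)+(\alpha-F)(\beta-G)$.
\end{proof}

In the rest of this subsection kernels are germs at $(0,0)\in\R^2$. Let $R$ be the ring of finite sums $\sum_if_i(t)g_i(s)$ with analytic factors. Write $\Delta f=f(t)-f(s)$, so that $\Delta t=t-s$. For a positive function $z$ we have
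\begin{equation}
\frac{(\Delta z)^2}{z(t)z(s)}=\phi(\Delta\log z)+\phi(-\Delta\log z). \label{eq:square}
\end{equation}
Adding a constant to $f$, we see that $(\Delta f)^2\in\cC$ for every analytic $f$. Consequently
\begin{equation}
\pm2\,\Delta f\,\Delta g\preceq\epsilon(\Delta f)^2+\epsilon^{-1}(\Delta g)^2\qquad\text{for all }\epsilon>0. \label{eq:cs}
\end{equation}

For $E\in\cC$, write $k=O_\cC(E)$ if $\pm k\preceq ME$ for some $M>0$. Write $k=o_\cC(E)$ if this holds for every $M>0$, on a neighborhood that may depend on $M$. If $\pm k\preceq ME$ and $r\in R$ vanishes at the origin, then $rk=o_\cC(E)$. This follows from Lemma~\ref{lem:positive} and the identity
\[
2(\epsilon ME\pm rk)=(\epsilon+r)(ME\pm k)+(\epsilon-r)(ME\mp k).
\]
In particular, $rk=r(0,0)k+o_\cC(E)$ for every $r\in R$.

The next lemma lets us divide by powers of $t$, which is needed when zeros merge at an endpoint.

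\begin{lemma} \label{lem:remainder}
Let $N\ge1$ and write $e^{\beta t}=T(t)+t^Ny(t)$, where $T$ is the Taylor polynomial of degree less than $N$. Then $\big(\Delta y-y'(0)\Delta t\big)^2=o_\cC\big((\Delta t)^2\big)$.
\end{lemma}

\begin{proof}
Put $z=e^{\beta t}$, $\eta=\Delta y-y'(0)\Delta t$, and $E=(\Delta t)^2+(\Delta y)^2$. Let $J$ be the ideal of $R$ generated by $\Delta t$ and $\Delta y$. By \eqref{eq:cs}, every element of $J^2$ is $O_\cC(E)$. Expanding the polynomial $T(t)+t^Ny$ in the variables $(t,y)$ about $(s,y(s))$ gives
\[
\Delta z\equiv z'(s)\Delta t+s^N\big(\Delta y-y'(s)\Delta t\big)\pmod{J^2}.
\]
In particular $\Delta z\in J$, so \eqref{eq:square} gives $\phi(\beta\Delta t)=O_\cC(E)$. Since $\Delta z-z'(s)\Delta t=z(s)\phi(\beta\Delta t)$, we obtain
\[
s^N\big(\Delta y-y'(s)\Delta t\big)=O_\cC(E).
\]

To remove the factor $s^N$, write $y$ as a polynomial plus $t^N\tilde y$ with $\tilde y$ analytic. Then $\Delta y-r\Delta t=s^N\Delta\tilde y$ for some $r\in R$, and comparing linear terms gives $r(0,0)=y'(0)$. Therefore
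\[
\big(\Delta y-r\Delta t\big)\big(\Delta y-y'(s)\Delta t\big)=\Delta\tilde y\cdot s^N\big(\Delta y-y'(s)\Delta t\big)=o_\cC(E),
\]
because $\Delta\tilde y$ vanishes at the origin. The left side equals $\eta^2+o_\cC(E)$, so $\eta^2=o_\cC(E)$.

By \eqref{eq:cs} we have $(\Delta y)^2\preceq2\eta^2+2y'(0)^2(\Delta t)^2$. Hence $E\preceq M(\Delta t)^2+\frac12E$ for some $M$, that is, $E\preceq2M(\Delta t)^2$. The claim follows.
\end{proof}

We now prove a partial converse to Proposition~\ref{prop:curv}.

\begin{proposition} \label{prop:local}
Let $z(t)=(e^{\beta_1t},\dots,e^{\beta_rt})$, and let $k(t,s)=\sum_if_i(t,z(t))\,b_i(s)$. Here each $b_i$ is analytic at $0$, each $f_i$ lies in $\R[t,t^{-1},z_1,\dots,z_r]$, and each $f_i(t,z(t))$ is analytic at $0$. Suppose that
\begin{enumerate}
\item[(i)] $k=(t-s)^2h(t,s)$ with $h$ analytic and $h_0=h(0,0)>0$;
\item[(ii)] each function $g_j(s)=\sum_ib_i(s)\,z_j(s)\,\frac{\partial f_i}{\partial z_j}(s,z(s))$ has no pole at $0$.
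\end{enumerate}
Then $k\in\cC$ on a neighborhood of $(0,0)$.
\end{proposition}

\begin{proof}
For a positive integer $n$, replacing $\beta_j$ by $\beta_j/n$, and $z_j$ by $z_j^n$ in each $f_i$, leaves $k$ unchanged and multiplies $g_j$ by $n$. We may therefore assume that
\[
\sum_j|g_j(0)|\,\beta_j^2\le h_0/2.
\]
Choose $N\ge1$ so that every $t^Nf_i$ is a polynomial, and substitute $z_j=T_j(t)+t^Ny_j$ as in Lemma~\ref{lem:remainder}. Then $f_i$ becomes $f_i(t,T(t))$ plus a polynomial in $(t,y)$. The Laurent polynomial $f_i(t,T(t))$ has no pole, since $f_i(t,z(t))$ has none. So $f_i$ is a polynomial in $(t,y)$.

Let $J$ be the ideal of $R$ generated by $\Delta t$ and the kernels $\eta_j=\Delta y_j-y_j'(0)\Delta t$. By Lemma~\ref{lem:remainder} and \eqref{eq:cs}, the products $\eta_i\eta_j$ and $\eta_j\Delta t$ are $o_\cC((\Delta t)^2)$. Hence every element of $J^2$ has the form
\begin{equation}
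c\,(\Delta t)^2+o_\cC\big((\Delta t)^2\big), \label{eq:jet}
\end{equation}
where $c\,(\Delta t)^2$ is the quadratic part of its Taylor series at the origin.

Put $G=\sum_jg_j(s)\phi(\beta_j\Delta t)$. Then $k-G$ is the value at $z=z(t)$ of
\[
F_s(t,z)=\sum_if_i(t,z)b_i(s)-\sum_jg_j(s)\left(\frac{z_j}{z_j(s)}-1-\beta_j(t-s)\right).
\]
For $s\ne0$, the derivatives $\partial F_s/\partial z_j$ vanish at $(s,z(s))$ by the definition of $g_j$. By (i), $F_s$ and its derivative along the curve $(t,z(t))$ vanish there too. So the full gradient of $F_s$ vanishes at this point. In the coordinates $(t,y)$, the function $F_s$ is a polynomial whose coefficients are analytic in $s$ by (ii). Its Taylor expansion about $(s,y(s))$ therefore shows that $k-G\in J^2$. By \eqref{eq:jet},
\[
k-G=\Big(h_0-\tfrac12\sum_jg_j(0)\beta_j^2\Big)(\Delta t)^2+o_\cC\big((\Delta t)^2\big).
\]
Since $\Delta z_j\in J$, formulas \eqref{eq:square} and \eqref{eq:jet} give $0\preceq\phi(\beta_j\Delta t)\preceq\beta_j^2(\Delta t)^2+o_\cC((\Delta t)^2)$. Thus
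\[
G\succeq-\sum_j|g_j(0)|\beta_j^2\,(\Delta t)^2+o_\cC\big((\Delta t)^2\big).
\]
Adding the last two displays gives $k\succeq\frac14h_0(\Delta t)^2+o_\cC((\Delta t)^2)\succeq0$.
\end{proof}

\subsection{Exceptional Spaces}

One more comparison is needed to treat infinite time. For $\mu>1$ and $x,\xi>0$, put
\[
B_\mu(x,\xi)=x^\mu-\mu x\xi^{\mu-1}+(\mu-1)\xi^\mu.
\]

\begin{lemma} \label{lem:corner}
If $1<\mu<\nu$, then $0\preceq2B_\nu\preceq B_\mu$ on $(0,\delta]^2$ for some $\delta>0$.
\end{lemma}

\begin{proof}
Let $u=\log x-\log\xi$. Then $B_\mu=\xi^\mu k_{\rho_\mu}(u)$, where $\rho_\mu$ is the hat function with knots $0,1,\mu$ and height $\mu-1$. By \eqref{eq:spline}, both $B_\mu$ and $B_\nu$ lie in $\cC$.

By adding knots, write $\rho_\nu$ as a finite sum of hat functions supported in subintervals of $[0,\nu]$ of length at most $\mu$. Each summand is $\rho(\cdot-\alpha)$, where $0\le\alpha\le\nu-\mu$ and $\rho$ is supported in $[0,\mu]$. Then $\rho\le M\rho_\mu$ for some $M$. By \eqref{eq:spline}, the contribution of this summand to $B_\nu$ satisfies
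\[
\xi^\nu e^{\alpha u}k_\rho(u)\preceq Mx^\alpha\xi^{\nu-\mu-\alpha}B_\mu\preceq M\delta^\alpha\xi^{\nu-\mu-\alpha}B_\mu\preceq M\delta^{\nu-\mu}B_\mu
\]
on $(0,\delta]^2$. Sum these bounds and take $\delta$ small.
\end{proof}

Together with Lemma~\ref{lem:small}, the following result completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}
If $V$ is exceptional and $I\ne\R$, then exponential cones suffice for $P(V,I)$.
\end{proposition}

\begin{proof}
Let the modes be $a_1<\dots<a_4$. Write $a_i=\sum_jm_{ij}\beta_j$ with integers $m_{ij}$ and $\Q$-linearly independent $\beta_j$. After multiplying $V$ by a high power of $\exp(\sum_j\beta_jt)$, we may assume that all $m_{ij}\ge0$.

Let $\gamma(t)=(e^{a_it})_i$, and let square brackets denote divided differences. Define
\[
p_s(t)=\det\big(\gamma(0),\gamma[0,s],\gamma[0,s,s],\gamma(t)\big)=\sum_ib_i(s)e^{a_it}.
\]
The $b_i$ are analytic. Newton's interpolation formula gives $p_s(t)=t(t-s)^2h(t,s)$, where $h$ is the same determinant with last column $\gamma[0,s,s,t]$. The function $h$ never vanishes on $\R^2$, since no nonzero element of $V$ has four zeros. At the origin it is a positive multiple of a Vandermonde determinant, so $h>0$ everywhere.

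Interior zeros of a nonnegative function have even multiplicity. By Lemma~\ref{lem:extreme}, the cone $P(V,[0,\infty))$ is therefore generated by $P(V_+,[0,\infty))$ and the functions $p_s$ with $s\ge0$. Likewise, each extreme ray of $P(V,[0,T])$ has zeros $0,s,s$ or $s,s,T$, so
\[
P(V,[0,T])=P(V,[0,\infty))+P(V,(-\infty,T]).
\]
Reversing time preserves exceptional spaces. By Lemmas~\ref{lem:lift} and~\ref{lem:small}, it thus suffices to show that $p_s(t)\in\cC$ on $[0,\infty)^2$.

We prove this near each point $(t_0,s_0)$ of the compact square $[0,\infty]^2$. The local certificates can then be multiplied by the indicator functions of the cells of a finite grid and added. We are free to rescale the kernel by positive functions of $t$ or of $s$. Since $\sum_ib_i=0$, we have
\begin{equation}
\frac{p_s(t)}{t}=\sum_ib_i(s)\,\frac{e^{a_it}-1}{t}=(t-s)^2h(t,s). \label{eq:divided}
\end{equation}

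\emph{Finite points with $t_0\ne s_0$.} The kernel \eqref{eq:divided} is positive there, and Lemma~\ref{lem:positive} applies.

\emph{Finite points with $t_0=s_0>0$.} Move the point to the origin and apply Proposition~\ref{prop:local} to $p_s(t)$, with $f_i=\prod_jz_j^{m_{ij}}$. Condition (ii) holds because no negative powers of $t$ occur.

\emph{The origin.} Apply Proposition~\ref{prop:local} to \eqref{eq:divided}, with $f_i=(\prod_jz_j^{m_{ij}}-1)/t$. Here
\[
g_j(s)=\frac1s\sum_im_{ij}\,b_i(s)\,e^{a_is}.
\]
The function $p_0$ has a triple zero at $0$, so $(b_i(0))_i$ is a multiple of $(1/\chi'(a_i))_i$ by \eqref{eq:lagrange}. Because $V$ is exceptional, it is a multiple of a nonzero rational vector $(n_i)_i$. From $\sum_in_ia_i=0$ and the independence of the $\beta_j$, we get $\sum_in_im_{ij}=0$ for every $j$. Hence no $g_j$ has a pole. This is the only step that uses the arithmetic of the modes.

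\emph{Points with $t_0=\infty$ and $s_0$ finite.} The kernel $e^{-a_4t}p_s(t)$ has continuous factors there, and its value is $b_4(s_0)\ge0$. This value is nonzero, since $p_{s_0}$ has three zeros and so does not lie in $V_+$. Lemma~\ref{lem:positive} applies.

\emph{Points with $s_0=\infty$.} Put $x=e^{-(a_4-a_3)t}$ and $\xi=e^{-(a_4-a_3)s}$. Then $e^{-a_4t}V$ is spanned by $1,x,x^\mu,x^\nu$ for some $1<\mu<\nu$. For large $s$, the function $e^{-a_4t}p_s(t)$ is a positive multiple of
\[
k=B_\mu(x,\xi)-c(\xi)B_\nu(x,\xi),\qquad c(\xi)=\frac{B_\mu(1,\xi)}{B_\nu(1,\xi)}.
\]
Indeed, $k$ has the same three zeros, and it is positive at $x=0$ for small $\xi$ because $c(\xi)\to1$. If $t_0$ is finite, write $k/t$ as in \eqref{eq:divided}. Its factors are continuous at $(t_0,\infty)$, and its value there is that of $(x^\mu-x^\nu)/t$. This is positive, also for $t_0=0$, so Lemma~\ref{lem:positive} applies. If $t_0=\infty$, then $k=(B_\mu-2B_\nu)+(2-c(\xi))B_\nu$ lies in $\cC$ by Lemma~\ref{lem:corner}.
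\end{proof}

\section{Applications} \label{sec:applications}

\subsection{Staying in a Target Set}

Consider $\dot x=Ax$ in $\R^n$, where $A$ is diagonal with distinct negative entries $a_1,\dots,a_n$. Let $c\in\R^n$ have no zero entry, and let $I$ be $[0,T]$ or $[0,\infty)$.

\begin{problem}
Represent the set $\mathcal X=\{x\in\R^n ~|~ c^\top e^{At}x\le1 \text{ for all } t\in I\}$.
\end{problem}

For $I=[0,\infty)$ this is a maximal output admissible set in the sense of Gilbert and Tan \cite{GT91}. Under the sign assumptions of \cite{CS13}, the output is convex in $t$ and only the ends of $I$ need to be checked. A change to modal coordinates need not preserve those assumptions.

\paragraph{Solution.} Without sign assumptions the answer is as follows.

\begin{proposition}
The set $\mathcal X$ is CGP-representable if and only if $n\le2$, or all ratios $a_i/a_j$ are rational, or $n=3$ and the modes $0,a_1,a_2,a_3$ are exceptional.
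\end{proposition}

\begin{proof}
Let $V$ have modes $0,a_1,\dots,a_n$. Then $\mathcal X$ is affinely isomorphic to the section of $P(V,I)$ on which the constant coefficient is one, so sufficiency follows from Theorem~\ref{thm:main}. For necessity, let $n\ge3$ and take the functions $p_s$ from the proof of Lemma~\ref{lem:quadratic}, including $p_0$. They have $m-1$ zeros and so do not lie in $V_+$. Their constant coefficients are therefore positive. Dividing by these coefficients gives an analytic family in the section. The proof of Lemma~\ref{lem:quadratic} applies to this family, and Lemma~\ref{lem:arith} gives the result.
\end{proof}

\paragraph{Example.} The discretized heat equation on three nodes has modes $-2$ and $-2\pm\sqrt2$. With $\chi(z)=z(z+2)(z^2+4z+2)$ we have $\chi'(0)=4$ and $\chi'(-2+\sqrt2)=4\sqrt2-8$, so $\mathcal X$ has no CGP representation. Now move the mode $-2$ to $-3$. The values of $\chi'$ at the four modes become $6,3,-4,-4$, and exponential cones suffice.

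\subsection{Convex Hulls of Trajectories}

\begin{problem}
Given a real matrix $A$ and a state $x_0$, represent the convex hull of $\{e^{At}x_0 ~|~ 0\le t\le T\}$.
\end{problem}

Such hulls arise as attainable regions of reaction networks \cite{Kai18}, and Ciripoi et al.\ \cite{CKLS19} approximate them by polytopes. When the trajectory lies on an algebraic curve, its hull is SDP-representable by a theorem of Scheiderer \cite{Sch18}. For monomial curves, Averkov and Scheiderer \cite{AS23} give representations with small blocks. These exact results do not apply to transcendental trajectories.

\paragraph{Solution.} Let $V$ be spanned by the constants and the coordinates of $e^{At}x_0$. This space is closed under differentiation, so it is of the kind considered above. The affine functions that are nonnegative on the trajectory form the preimage of $P(V,[0,T])$ under a surjective linear map. By Lemma~\ref{lem:dual}, the hull is representable exactly when this cone is. Theorem~\ref{thm:main}(a) therefore decides the problem for every $A$, $x_0$, and $T>0$, and the answer does not depend on $T$.

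\paragraph{Example.} No arc of the spiral $e^{-t}(\cos t,\sin t)$, of the helix $(\cos t,\sin t,t)$, or of the curve $(t,t^2,e^t)$ has a CGP-representable convex hull. A hull of dimension at least four is CGP-representable only if it is already SDP-representable.

\subsection{Nonnegative Signomials}

\begin{problem}
Given distinct real exponents $a_1,\dots,a_m$, represent the cone of nonnegative signomials $\sum_ic_ie^{a_it}$.
\end{problem}

The SAGE method \cite{CS16} writes a signomial as a sum of nonnegative signomials, each with at most one negative coefficient. Murray, Chandrasekaran, and Wierman \cite{MCW21} showed that on $\R$ it is exact for four terms and can fail for five. Its version for the half-line is studied in \cite{MNT23}. These results concern one particular certificate. Saunderson's obstruction \cite{Sau20} excludes all representations by cones with short chains of faces when $m$ is large, but it does not apply once semidefinite blocks of arbitrary size are allowed.

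\paragraph{Solution.} By Theorem~\ref{thm:main}(c), an exact CGP description on $\R$ exists only if there are at most four terms, where SAGE provides one, or the differences of the exponents are commensurable, where sums of squares provide one. For all other exponents, no fixed level of any hierarchy of CGPs is exact. By passing to a linear section, the same holds on $\R^n$ whenever five exponents lie on a line and have incommensurable differences.

\paragraph{Example.} On the half-line the exceptional representations go beyond both methods. For the exponents $-\sqrt2,-1,\sqrt2,2$, the signomial
\[
2e^{2t}+4e^{-t}-3e^{\sqrt2\,t}-3e^{-\sqrt2\,t}
\]
has a triple zero at $0$ and spans an extreme ray of $P(V,[0,\infty))$. It has two negative coefficients, so it has no SAGE decomposition within $V$. Nevertheless, the whole cone is a linear image of a section of finitely many exponential cones.

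\section{Discussion} \label{sec:discussion}

Whether a CGP can impose a constraint in continuous time depends on the arithmetic of the modes. When a double zero of an output approaches another zero, the curvature there tends to zero. A representation can exist only if the quantities $(q_\ell(\partial)p_s)(s)$ vanish at the same rate. For four or more real modes this happens just for algebraic and exceptional spaces, and in both cases a representation exists.

Three questions remain open. First, our construction for exceptional spaces uses compactness and gives no bound on the number of cones. It would be useful to have an explicit formulation, and to know whether its size must grow with the numerators and denominators of $\kappa$ and $\lambda$ in Proposition~\ref{prop:list}. Second, we have not classified oscillating modes on unbounded intervals. By Kronecker's theorem that case includes cones of nonnegative trigonometric polynomials in several variables with prescribed support, so it requires different methods. Third, one can ask for the analogous classification of signomials in several variables, and in particular whether further exceptional families occur there.

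\end{document}
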